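\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{algo}{\par\medskip\hrule\smallskip\noindent\ignorespaces}{\par\smallskip\hrule\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Bis}{\textsc{Bisect}}
\newcommand{\eps}{\epsilon}

\title{Truthful Online XOS Auctions\\ with One Sample and Doubly Logarithmic Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online combinatorial auction, $n$ buyers arrive one at a time and compete for $m$ items. Each item has $B$ copies, and a buyer wants at most one copy of each. D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla asked whether one sample per buyer suffices for a truthful constant-competitive mechanism with XOS buyers and $B=1$. We show that once $B$ is doubly logarithmic in $m$, one sample suffices for nearly optimal welfare.

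Our first main result concerns independent XOS buyers who arrive in a known order. With one sample per buyer and $B\ge\mathrm{poly}(1/\eps)\log\log m$, universally truthful item prices obtain a $1-\eps$ fraction of the expected optimum. Earlier guarantees of this kind, which cover general valuations, use at least logarithmic supply. Our second main result needs no distributions. For a known number of XOS buyers in random order, and hence also offline, supply $O(\eps^{-2}\log(\log(m)/\eps))$ gives the same guarantee. Both results extend to MPH-$d$ valuations with a factor $\mathrm{poly}(d)$ more supply. We do not settle the single-sample question for $B=1$.

Both mechanisms replace median prices by a deterministic bisection rule in which each item receives one bit of feedback per step. In a repeated unit-supply XOS market whose optimum is known up to a factor $\mathrm{poly}(m)$, this rule averages a $1/2-\eps$ fraction of the optimum after $O(\eps^{-2}\log\log(m/\eps))$ days, while observing only which items sold. With this feedback, $\Omega(\log\log m)$ days are necessary.
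\end{abstract}

\section{Introduction}

Online combinatorial auctions model a seller who must allocate items to arriving buyers without knowing who will come next. If the buyers have XOS valuations drawn independently from known distributions, item prices secure half of the expected optimal welfare \cite{FGL15}. Prices also make the mechanism truthful, since every buyer simply takes her favorite bundle.

D\"utting et al.\ \cite{DKLRS24} asked how much of this survives when the seller has only samples. They gave a non-truthful constant-competitive algorithm that uses one sample per buyer. They also gave a truthful mechanism that uses polynomially many samples and posts \emph{median prices}, at which every item sells with probability one half. Without incentives, one sample is now known to give the optimal ratio $1/2$ \cite{CZ26}. With incentives, Rubinstein and Singla \cite{RS26} obtain $1/2-\eps$ from $O_\eps(\log\log m)$ samples, and $\Omega(1/\log\log m)$ from one.

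These results concern items in unit supply. At the other extreme, when the number of copies is polylogarithmic in the size of the market, one sample suffices for truthful prices that lose almost no welfare \cite{GSW25}. The same threshold appears for random arrival order. For requests of bounded size, constant supply allows a $1-\eps$ approximation, but the truthful version of that algorithm uses supply of order $\eps^{-2}\log m$ \cite{KRTV14}. This leads to our question:

\begin{quote}
\emph{How many copies of each item does a truthful mechanism need to obtain nearly optimal welfare from a single sample? Is logarithmic supply necessary?}
\end{quote}

For XOS buyers we show that exponentially less supply is enough. We make three contributions.
\begin{enumerate}
\item \emph{A single sample.} For any known arrival order, supply $\mathrm{poly}(1/\eps)\log\log m$ suffices for a truthful $1-\eps$ approximation.
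\item \emph{No samples.} For random arrival order, supply $O(\eps^{-2}\log(\log(m)/\eps))$ suffices.
\item \emph{Median prices from sales data.} In a repeated unit-supply market, the welfare guarantee of median prices can be reached on average by observing only which items sold.
\end{enumerate}

\subsection{Median Pricing and Bisection for a Single Item}

Consider one item that contributes $w$ to the expected optimum. Suppose we post the price $p$, and let $s\in\{0,1\}$ indicate a sale. The usual split of welfare into revenue and utility credits the item with $ps+(w-p)^+(1-s)$. Writing $\varphi=\min\{1,p/w\}$, this is at least
\[
w\Big(\tfrac12+(2\varphi-1)\big(s-\tfrac12\big)\Big).
\]
A median price \cite{SC84} makes the second term vanish in expectation, whatever $w$ is. Rubinstein and Singla \cite{RS26} observed that it is enough to control this term on average over a sequence of prices.

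There is a short way to do so. Maintain a measure on the price axis and post its median. After a sale, scale up the upper half and scale down the lower half. After a non-sale, do the opposite. This is Horstein's probabilistic bisection \cite{Hor63}. The total mass does not grow, and this fact alone bounds the average of the second term from below, for every $w$ and \emph{every} sequence of bits. The rule therefore keeps working when the bits depend on the prices of other items.

\begin{theorem}\label{thm:bit}
Consider a market that repeats daily, with one fresh copy of each item and fresh XOS valuations from a fixed product distribution. The arrival order may depend on the past and on the day's prices, but not on the day's valuations. Suppose the seller knows the expected daily optimum $\OPT>0$ up to a factor $K\ge1$.

For every $\eps\in(0,1/2)$ there is a deterministic rule that posts one price per item per day and updates each price only from whether that item sold, such that the expected average welfare over the first $T$ days is at least $(1/2-\eps)\OPT$ whenever $T\ge C\eps^{-2}\log\log(Km/\eps)$.
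\end{theorem}

Throughout, $C$ is a sufficiently large absolute constant and $m\ge16$. Proposition~\ref{prop:lower} shows that the dependence on $m$ is optimal for this feedback. The rule can also aim at any sale frequency $q$ in place of $1/2$, with an error that shrinks with $q$. Our main results use it with small $q$.

\subsection{Posted Prices with a Single Sample}

Our first main result lets samples and supply substitute for one another.

\begin{theorem}\label{thm:sample}
Let $\eps\in(0,1/2)$. Suppose that independent XOS buyers arrive in a known order, that each item has $B$ copies, and that we have $k\ge1$ samples per buyer. If
\[
B\ge C\eps^{-2}\log(1/\eps)
\qquad\text{and}\qquad
kB\ge C\big(\eps^{-11}+\eps^{-7}\log\log m\big),
\]
then a universally truthful posted-price mechanism has expected welfare at least $(1-\eps)\OPT$. The same holds for MPH-$d$ buyers if both conditions hold with $\eps/d$ in place of $\eps$.
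\end{theorem}

For fixed $\eps$, one sample thus suffices with supply $O(\log\log m)$, and $O(\log\log m)$ samples suffice with constant supply. The bounds do not depend on $n$, and the values may be unbounded. We have not optimized the exponents in the second condition.

\head{Limitations of Prior Approaches.} Logarithmic supply enters existing arguments in two ways. One is a union bound showing that no item runs out. For XOS buyers it may seem harmless if a few items do. However, a truthful mechanism must let buyers turn to substitutes, and the redirected demand can exhaust items of far greater value. The other is the range of prices. A price that rises by a factor $1+\eps$ per sale needs about $\eps^{-1}\log m$ sales to cross a range of size $\mathrm{poly}(m)$.

\head{Pacing within a Short Range.} Following Ghuge, Singla, and Wang \cite{GSW25}, we estimate a plan for how fast each item should sell, and let its price grow exponentially when sales run ahead of the plan. We allow the price to grow by only a factor $\mathrm{poly}(1/\eps)$, which needs constant supply. An item whose price reaches its \emph{ceiling} raises an \emph{alarm} and is withdrawn.

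\head{Learning the Ceilings from Alarms.} A ceiling that is too low causes frequent alarms. One that is too high deters the intended buyers. We choose ceilings by bisection, using the alarm as the feedback bit and aiming at frequency $\eps$. Low ceilings then cause few alarms, while the occasional alarms at high ceilings earn enough revenue to pay for the deterred buyers. Training simulates the whole market, so it accounts for the redirected demand.

\head{Many Rounds from One Sample.} We divide buyers and copies into \emph{layers} of constant supply. Dividing a sample in the same way produces many small markets, each distributed like a layer. These serve as the training rounds.

\subsection{Posted Prices in Random Order}

In random order no plan is needed, and bisection can be applied directly to the real buyers, one step per buyer.

\begin{theorem}\label{thm:random}
Let $\eps\in(0,1/2)$. Suppose that a known number of buyers with arbitrary fixed XOS valuations arrive in uniformly random order. If each item has
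\[
B\ge C\eps^{-2}\log\frac{\log m}{\eps}
\]
copies, then a universally truthful posted-price mechanism has expected welfare at least $(1-\eps)\OPT$. It asks each buyer a single value or demand query. The same holds for MPH-$d$ buyers if the condition holds with $\eps/d$ in place of $\eps$.
\end{theorem}

An offline mechanism can choose the random order itself, so the theorem also holds offline. In the online setting, the factor $\eps^{-2}$ is necessary already for one item \cite{Kle05}.

\subsection{Further Related Work}

\noindent\textbf{Prophet Inequalities with Few Samples.} This subject began with \cite{AKW14}. Chawla and Dang improved the single-sample constant for XOS buyers \cite{CD26a} and obtained a constant for subadditive buyers \cite{CD26b}. Neither result addresses incentives.

The closest work on truthful mechanisms is \cite{RS26}. It introduced the use of one learner per item, a calibration condition based on cuts of the price axis, and the choice of a random training round. We use all three ideas, and Lemma~\ref{lem:bis} is a form of their cut calibration. Their learner is randomized, aims at frequency $1/2$, and simulates the market at every candidate price of every item. Splitting one sample among several roles appears in both \cite{DKLRS24} and \cite{RS26}. Searching for each item's price over $\mathrm{poly}(\log\log m)$ rounds goes back to \cite{AS19,AKS21}.

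\head{Large Supply.} For general packing problems in random order, supply $\Theta(\eps^{-2}\log m)$ is necessary and sufficient \cite{AWY14,KRTV14}. Some restriction on the valuations is therefore needed in Theorem~\ref{thm:random}. Multi-unit XOS auctions with known distributions are studied in \cite{CDHW25}. From \cite{GSW25} we take both exponential pricing around a plan and the construction of the plan by averaging small instances. Faw, Singla, and Wang \cite{FSW26} give further results for general requests with large budgets, using one pricing query per sample. These works allow more general requests than we do. Our improvement over them is the dependence on $m$.

\head{Bisection and Calibration.} Probabilistic bisection is usually analyzed as a search for a fixed target under random noise \cite{Hor63,BH08}. Here there is no fixed target and the bits are arbitrary. That a deterministic rule can pass continuous calibration tests is known from \cite{KF08}.

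\section{Preliminaries}

\noindent\textbf{Auctions and Samples.} There are $n$ buyers and $m$ items with $B$ copies each. An allocation gives buyer $i$ a bundle $A_i\subseteq[m]$, with each item in at most $B$ bundles. Its welfare is $\sum_i v_i(A_i)$. Valuations are monotone and satisfy $v_i(\emptyset)=0$. In the sample model the valuations $v_i\sim D_i$ are independent, the buyers arrive in the order $1,\dots,n$, and a sample is an independent profile from $\prod_iD_i$. We write $\OPT$ for the expected optimal welfare, and assume that it is finite and positive.

\head{Classes of Valuations.} A valuation is MPH-$d$ \cite{FFILS15} if it is a maximum of functions $A\mapsto\sum_{e\subseteq A}\omega_e$, where the weights $\omega_e\ge0$ are indexed by nonempty sets of at most $d$ items. The case $d=1$ is XOS, which includes submodular valuations. A buyer who wants one of several bundles of size at most $d$ is MPH-$d$.

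Given $v$ and $A$, take weights attaining the maximum at $A$ and put $a_j(v,A)=\sum_{e\subseteq A,\,e\ni j}\omega_e$. These numbers vanish outside $A$, and
\begin{equation}\label{eq:support}
v(A)\le\sum_j a_j(v,A)\le d\,v(A),
\qquad
v(A')\ge v(A)-\sum_{j\in A\setminus A'}a_j(v,A)\quad\text{for all }A'\subseteq A.
\end{equation}

\head{Posted Prices and Truthfulness.} Before each arrival, the mechanism posts prices in $[0,\infty]^m$, with price $\infty$ for unavailable items. The buyer takes a bundle maximizing value minus price. Ties are broken by a fixed rule that selects an inclusion-minimal maximizer, and demand queries follow the same rule. In particular,
\begin{equation}\label{eq:tie}
\text{a buyer who takes an item at price $p$ has $v([m])>p$.}
\end{equation}
In our mechanisms, the prices a buyer faces never depend on her own report. Truthful reporting is thus a dominant strategy for every outcome of the samples and coins. This property is called \emph{universal truthfulness}.

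\head{Utilities.} Welfare equals revenue plus total utility. We bound utilities in the standard way \cite{FGL15}, reading $\min\{w,px\}$ as $w$ when $p=\infty$.

\begin{lemma}\label{lem:util}
Let $(v,A)$ be a random valuation and bundle, and put $x_j=\Pr[j\in A]$ and $w_j=\E[a_j(v,A)]$. At any fixed prices $p$, the expected utility of a buyer with valuation $v$ is at least $\E[v(A)]-\sum_j\min\{w_j,p_jx_j\}$.
\end{lemma}
\begin{proof}
Let $J=\{j:p_j<\infty,\ p_jx_j<w_j\}$. By \eqref{eq:support}, buying $A\cap J$ gives expected utility at least $\E[v(A)]-\sum_{j\notin J}w_j-\sum_{j\in J}p_jx_j$.
\end{proof}

\section{Quantile Prices by Bisection}

\subsection{The Rule and Its Calibration}

The rule has a target frequency $q\in(0,1]$, a rate $\gamma\in(0,1/2]$, and a scale $\sigma>0$. In step $t$ it outputs $p_t\in[0,\infty]$ and then receives a bit $s_t$. The only requirement on the bits is that $s_t=0$ whenever $p_t=\infty$.

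\begin{algo}
\textbf{The rule $\Bis(q,\gamma,\sigma)$.} Let $\mu_1$ be the probability measure on $[0,\infty]$ with mass $1/4$ at $0$, mass $1/4$ at $\infty$, and density $1/\big(4\theta(1+|\ln(\theta/\sigma)|)^2\big)$ at $\theta\in(0,\infty)$. In step $t$:
\begin{enumerate}
\item If $0$ or $\infty$ carries at least half the mass of $\mu_t$, let $p_t$ be that point. Otherwise choose $p_t$ so that $[0,p_t)$ carries exactly half the mass. Put $L_t=\{0\}\cup(0,p_t)$ and $U_t=[0,\infty]\setminus L_t$.
\item Receive $s_t$. Put $g_t=0$ if $p_t=0$ and $s_t=0$, and put $g_t=s_t-q$ otherwise.
\item Obtain $\mu_{t+1}$ by multiplying $\mu_t$ by $1+\gamma g_t$ on $U_t$ and by $1-\gamma g_t$ on $L_t$.
\end{enumerate}
\end{algo}

The density of $\mu_t$ consists of at most $t$ scaled pieces of the initial density. Step $t$ therefore takes $O(t)$ operations on real numbers.

\begin{lemma}[Calibration]\label{lem:bis}
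For $w>0$ and $T\ge1$, put
\[
\varphi_t=\min\{1,p_t/w\},\qquad
\ell(w)=\ln\big(2+|\ln(w/\sigma)|\big),\qquad
\Delta(w)=4\gamma qT+5\ell(w)/\gamma .
\]
For every sequence of bits,
\begin{align}
\sum_{t\le T}s_t&\le qT+\Delta(\sigma),\label{eq:total}\\
\sum_{t\le T}\varphi_ts_t&\ge q\sum_{t\le T}\varphi_t-\Delta(w),\label{eq:high}\\
\sum_{t\le T}(1-\varphi_t)(1-s_t)&\ge(1-q)\sum_{t\le T}(1-\varphi_t)-\Delta(w).\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Step $t$ changes the total mass by $\gamma g_t(\mu_t(U_t)-\mu_t(L_t))$. This is zero if $0<p_t<\infty$. If $p_t=0$, then $g_t\ge0$ and $\mu_t(U_t)\le\mu_t(L_t)$. If $p_t=\infty$, both inequalities are reversed. So the total mass never increases.

Let $\xi_t(\theta)$ be $1$ on $U_t$ and $-1$ on $L_t$, and let $F(\theta)=\prod_{t\le T}(1+\gamma g_t\xi_t(\theta))$. We have shown that $\int F\,d\mu_1\le1$. For a probability measure $\nu\ll\mu_1$, Jensen's inequality now gives
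\[
\E_\nu[\ln F]\le\mathrm{KL}(\nu):=\E_\nu\Big[\ln\frac{d\nu}{d\mu_1}\Big].
\]
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, it follows that
\begin{equation}\label{eq:regret}
\sum_tg_t\,\E_\nu[\xi_t]\le\gamma\sum_tg_t^2+\mathrm{KL}(\nu)/\gamma .
\end{equation}

Write $\ell=\ell(w)\ge\ln2$. We use three choices of $\nu$. The point masses at $\infty$ and at $0$ have $\E_\nu[\xi_t]=1$ and $-1$ respectively, and $\mathrm{KL}(\nu)=\ln4\le2\ell$. The uniform distribution on $(0,w)$ has $\E_\nu[\xi_t]=1-2\varphi_t$. Under it, $\ln(w/\theta)$ is nonnegative with mean $1$, so
\[
\mathrm{KL}(\nu)=\ln4-1+2\,\E_\nu\big[\ln(1+|\ln(\theta/\sigma)|)\big]\le\ln4-1+2\ell\le3\ell .
\]

Next, $g_t^2\le|g_t|\le g_t+2q$. Substituting this into \eqref{eq:regret} for the point mass at $\infty$ gives $\sum_tg_t\le4\gamma qT+4\ell/\gamma$. Using $\gamma\le1/2$, we get $\gamma\sum_tg_t^2\le4\gamma qT+2\ell/\gamma$. The three instances of \eqref{eq:regret} therefore yield
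\[
\sum_tg_t\le\Delta(w),\qquad-\sum_tg_t\le\Delta(w),\qquad\sum_tg_t(1-2\varphi_t)\le\Delta(w).
\]
Finally, $s_t-q\le g_t$, with equality whenever $\varphi_t>0$. The first inequality with $w=\sigma$ gives \eqref{eq:total}. The average of the second and third gives \eqref{eq:high}. The average of the first and third gives \eqref{eq:low}.
\end{proof}

\subsection{Median Prices from Sales Data}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
We prove the ratio $1/2-6\eps$ for $\eps<1/12$ and then rescale $\eps$. Each item runs $\Bis(1/2,\eps,\sigma)$, where $\sigma$ is the seller's estimate of $\OPT$. On day $t$ it posts $p_t$, and $s_t$ indicates whether it sold.

Let $O_i$ be buyer $i$'s bundle in an optimal allocation of a random profile. Put $x_{ij}=\Pr[j\in O_i]$, $w_{ij}=\E[a_j(v_i,O_i)]$, and $W_j=\sum_iw_{ij}$. Then $\sum_ix_{ij}\le1$ and $\sum_jW_j=\OPT$.

Fix a day, and condition on the past, the day's prices $p$, and its order. The items available to buyer $i$ are independent of $v_i$, and they include all items that stay unsold. By Lemma~\ref{lem:util} with $d=1$, her expected utility is at least
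\[
\sum_j\Pr[j\text{ is unsold}]\,\big(w_{ij}-\min\{w_{ij},p_jx_{ij}\}\big).
\]
The sum over buyers is at least $\sum_j\Pr[j\text{ is unsold}]\,(W_j-p_j)^+$.

Add the revenue, and consider an item with $W_j\ge\eps\OPT/m$. Apply Lemma~\ref{lem:bis} with $w=W_j$. The item's contribution over $T$ days is at least the expectation of
\[
W_j\sum_t\big(\varphi_ts_t+(1-\varphi_t)(1-s_t)\big)\ \ge\ W_j\Big(\frac T2-4\eps T-\frac{10\,\ell(W_j)}{\eps}\Big).
\]
Here $\ell(W_j)\le\ln(2+\ln(Km/\eps))$, so for the stated $T$ this is at least $(1/2-5\eps)TW_j$. The other items contribute nonnegative amounts, and their $W_j$ sum to at most $\eps\OPT$.
\end{proof}

The number of days cannot have a better dependence on $m$.

\begin{proposition}\label{prop:lower}
Fix $\alpha\in(0,1)$. Consider a randomized seller who knows $\OPT$ up to a factor $2$, posts one price per item per day, and observes only which items sold. If her expected average welfare over $T$ days is at least $\alpha\OPT$ on all instances with two additive buyers, then $T\ge\log_2\log m-O_\alpha(1)$.
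\end{proposition}
\begin{proof}
We may assume that $m$ is large. Let $\Lambda=8/\alpha$, let $N=\lfloor\frac12\log_\Lambda m\rfloor$, and let $z=\sum_{r=1}^N\Lambda^{-r}\le1$. Each item $j$ independently draws a class $r_j$, equal to $r\in[N]$ with probability $\Lambda^{-r}/z$. On every day, the first buyer values $j$ at $\Lambda^{r_j-1}$ and the second at $\Lambda^{r_j}$.

The optimum has mean $M=mN/z\ge m$ and variance at most $\sqrt m\,M$. With probability at least $1/2$ it therefore lies in $[M/2,3M/2]$. If we give the seller the estimate $M$, her expected average welfare must be at least $\alpha M/4$.

The second buyer gets $j$ only if its price lies in $[\Lambda^{r_j-1},\Lambda^{r_j})$. Fix the seller's coins and the classes of the other items. The price of $j$ on day $t$ is then determined by its own $t-1$ earlier bits. So it lies in the required interval for at most $2^T$ classes, each of which contributes $1/z$ in expectation. The first buyer contributes at most $M/\Lambda$ in total. Hence $\alpha/4\le2^T/N+1/\Lambda$, which gives $2^T\ge\alpha N/8$.
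\end{proof}

\section{Posted-Price Mechanisms with a Single Sample}

In this section we prove Theorem~\ref{thm:sample}. We obtain the ratio $1-20d\eps$ for MPH-$d$ buyers and $\eps\le1/(40d)$. Rescaling $\eps$ then gives the theorem. The parameters are
\begin{gather*}
Z=\big\lceil\eps^{-1}\ln(4/\eps^2)\big\rceil,\qquad
b_0=\lceil Z/\eps\rceil+Z,\qquad
G=\lfloor B/b_0\rfloor,\qquad
c=\lfloor B/G\rfloor-Z,\\
R=\lceil10c^3/\eps\rceil,\qquad
T=\big\lceil5\eps^{-3}\ln\big(2+\ln(Rm/\eps)\big)\big\rceil .
\end{gather*}
The first hypothesis of the theorem gives $G\ge1$. We then have $Z/\eps\le c\le2b_0$ and $B/G\le(1+2\eps)c$. Since $b_0=O(\eps^{-2}\log(1/\eps))$ and $G\ge B/(2b_0)$, the second hypothesis gives
\begin{equation}\label{eq:enough}
k\lceil\eps G\rceil\ge R+T .
\end{equation}
There will be $G$ layers, each with $c+Z$ copies of every item.

\subsection{Paced Prices}

We first describe the sale of one item within one layer. A \emph{plan} is a sequence $0=\pi_0\le\pi_1\le\dots\le\pi_n\le c$, and a \emph{ceiling} is a number $h\ge0$.

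\begin{algo}
\textbf{Paced sale with plan $\pi$ and ceiling $h$.} Let $S_i$ be the number of copies sold to the first $i$ buyers.
\begin{itemize}
\item Offer buyer $i$ the price $P_i=h\exp\big(\eps(S_{i-1}-\pi_{i-1}-Z)\big)$.
\item As soon as $S_i-\pi_i\ge Z$, raise an \emph{alarm} and set all later prices to $\infty$.
\end{itemize}
\end{algo}

The last part of the next lemma is a version of the exponential pricing argument of \cite{GSW25}.

\begin{lemma}\label{lem:pace}
For every sequence of purchases, a paced sale uses at most $c+Z$ copies, and its revenue $\Rev$ has the following properties.
\begin{enumerate}
\item[(a)] If there is an alarm, then some copy sold at a price of at least $h/2$.
\item[(b)] Let $x_1,\dots,x_n\in[0,1]$ have prefix sums $X_i$ with $|X_i-\pi_i|\le1$ for all $i$. If there is no alarm, then $e^{-3\eps}\sum_iP_ix_i\le\Rev+\eps h/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
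A sale to buyer $i$ requires $S_{i-1}<\pi_{i-1}+Z\le c+Z$, which proves the supply bound. If buyer $i$ triggers the alarm, then she bought a copy and $S_{i-1}-\pi_{i-1}\ge Z-1$. So $P_i\ge he^{-\eps}\ge h/2$, which proves (a).

For (b), let $y_i=S_i-S_{i-1}$ and $\Phi_i=h\exp(\eps(S_i-X_i-Z))$. Then $e^{-\eps}\Phi_{i-1}\le P_i\le e^{\eps}\Phi_{i-1}$. For $y\in\{0,1\}$ and $x\in[0,1]$, convexity gives
\[
e^{\eps(y-x)}-1\le(e^\eps-1)y-(1-e^{-\eps})x .
\]
Apply this to $(y_i,x_i)$, multiply by $\Phi_{i-1}$, and sum. The left side telescopes to $\Phi_n-\Phi_0\ge-\Phi_0$. Hence
\[
\sum_i\Phi_{i-1}x_i\le e^\eps\sum_i\Phi_{i-1}y_i+\frac{\Phi_0}{1-e^{-\eps}} .
\]
Passing from $\Phi_{i-1}$ to $P_i$ gives $e^{-3\eps}\sum_iP_ix_i\le\Rev+\Phi_0/\eps$. Finally, $\Phi_0=he^{-\eps Z}\le\eps^2h/4$.
\end{proof}

\subsection{The Mechanism and Proof Overview}

A \emph{thinned profile} $u$ is obtained from a random profile by keeping each buyer independently with probability $1/G$ and giving all others the zero valuation. Fix an optimal solution $\lambda(u)$ of the configuration LP
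\[
\max\sum_{i,A}\lambda_{iA}u_i(A)
\quad\text{subject to}\quad
\sum_A\lambda_{iA}\le1\ \ \forall i,\qquad
\sum_i\sum_{A\ni j}\lambda_{iA}\le c\ \ \forall j,\qquad\lambda\ge0 .
\]

We cut the samples into \emph{rounds} as follows. In each sample, give every buyer an independent uniform label in $[G]$. For each label $r\le\lceil\eps G\rceil$, form a round in which the buyers with label $r$ have their sampled valuations and all others have valuation zero. These buyers are the round's \emph{members}. Each round is distributed as a thinned profile.

List the rounds sample by sample, in order of label. By \eqref{eq:enough} there are at least $R+T$ of them. The first $R$ are \emph{planning rounds} $u^1,\dots,u^R$, and the next $T$ are \emph{training rounds}.

\begin{algo}
\textbf{Training.}
\begin{enumerate}
\item For each item $j$, define the plan $\pi_{ij}=\frac1R\sum_{r\le R}\sum_{i'\le i}\sum_{A\ni j}\lambda_{i'A}(u^r)$. Let $\sigma$ be the largest value $u^r_i([m])$ in the planning rounds.
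\item Give each item its own copy of $\Bis(\eps,\eps,\sigma)$. For $t=1,\dots,T$:
\begin{itemize}
\item Each item sets its ceiling to $h_t=\min\{p_t,2\sigma\}$.
\item Simulate the paced sales of all items together on training round $t$, in the order $1,\dots,n$.
\item Each item sets $s_t=1$ if it raised an alarm and $h_t<2\sigma$. Otherwise it sets $s_t=0$.
\end{itemize}
If $\sigma=0$, use $h_t=0$ and $s_t=0$ throughout.
\end{enumerate}
\textbf{Mechanism.} Assign each real buyer independently to a uniformly random layer. Do the following for each layer, using the same samples but fresh coins.
\begin{enumerate}
\item Draw $\tau\in[T]$ uniformly. Draw the labels conditioned on the members of training round $\tau$ being exactly the buyers of this layer.
\item Run the training until the ceilings for round $\tau$ are determined.
\item Use these plans and ceilings to sell the layer's copies to its real buyers as they arrive. Buyers of other layers count as buying nothing.
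\end{enumerate}
\end{algo}

The mechanism is universally truthful, and it is feasible by Lemma~\ref{lem:pace}. Apart from arithmetic and oracle queries, it only solves configuration LPs, which can be done in polynomial time with demand queries \cite{BN09}.

The buyers of a layer are distributed like the members of a round, so the labels in Step 1 of the mechanism are unconditionally uniform. The sampled valuations in round $\tau$ are not used by any earlier round. Replacing them by the real valuations therefore changes no distribution. It follows that \emph{each layer has the same expected welfare as a uniformly random training round}.

\head{Proof Overview.} For a thinned profile $u$, draw a bundle $A_i$ for buyer $i$ according to $\lambda(u)$, with the empty bundle taking any leftover probability. Define
\[
V_i=\E[u_i(A_i)],\qquad x_{ij}=\Pr[j\in A_i],\qquad w_{ij}=\E[a_j(u_i,A_i)].
\]
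Put $V=\sum_iV_i$ and $W_j=\sum_iw_{ij}$. Thus $V$ is the expected LP value, and $\sum_jW_j\le dV$. The first lemma says that dividing the market into layers loses little.

\begin{lemma}\label{lem:split}
$V\ge(1-4d\eps)\OPT/G$.
\end{lemma}

Let $P_{ij}^t$ be the price of item $j$ at position $i$ in training round $t$, and let $\Rev_j^t$ be its revenue in that round. Define the item's \emph{credit} by
\[
C_j^t=\Rev^t_j+\sum_i\big(w_{ij}-\min\{w_{ij},P^t_{ij}x_{ij}\}\big)\ \ge\ 0 .
\]
The second lemma reduces welfare to credits. The third shows that each significant item earns nearly its full share.

\begin{lemma}\label{lem:round}
The expected welfare of training round $t$ is at least $(1-\eps)V-\sum_j\big(W_j-\E[C_j^t]\big)$.
\end{lemma}

\begin{lemma}\label{lem:credit}
If $W_j\ge\eps V/m$, then $\frac1T\sum_t\E[C^t_j]\ge(1-14\eps)W_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
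Items with $W_j<\eps V/m$ have nonnegative credit, and their $W_j$ sum to at most $\eps V$. By Lemmas~\ref{lem:round} and~\ref{lem:credit}, each layer has expected welfare at least
\[
(1-\eps)V-\eps V-14\eps\,dV\ge(1-16d\eps)V .
\]
Summing over the $G$ layers and applying Lemma~\ref{lem:split} gives at least $(1-20d\eps)\OPT$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:round}: Layers and Rounds}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Fix a profile and an optimal allocation $(O_i)$, and keep each buyer with probability $1/G$. If more than $c$ kept buyers hold an item, let a uniformly random $c$ of them retain it. The result is feasible for the LP.

Suppose that buyer $i$ is kept and $j\in O_i$. Let $H$ be the number of other kept buyers who hold $j$. Its mean and variance are at most $B/G\le(1+2\eps)c$. The probability that $i$ loses $j$ is at most
\[
\frac{\E[(H+1-c)^+]}{c}\le\frac{\sqrt{2c}+2\eps c+1}{c}\le4\eps,
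\]
because $c\ge2/\eps^2$. By \eqref{eq:support}, a kept buyer retains expected value at least $(1-4d\eps)v_i(O_i)$. Summing over buyers and averaging over profiles proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $r$ be the label of this round. Call a buyer \emph{used} if her label in the same sample is less than $r$. This has probability $(r-1)/G\le\eps$.

Condition on the members and valuations of all earlier rounds. This fixes the plans, the ceilings, and the used buyers. Each unused buyer $i$ is a member of the current round with probability $1/(G-r+1)\ge1/G$, and her valuation has distribution $D_i$. Both are independent of the other buyers, and hence of the prices at position $i$.

Utilities are nonnegative. So, at any given prices, her expected utility is at least that of the thinned valuation $u_i$. By Lemma~\ref{lem:util}, it is at least
\[
V_i-\sum_j\min\{w_{ij},P^t_{ij}x_{ij}\}.
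\]
A used buyer has utility zero, which falls short of this expression by at most $V_i$. We now sum over buyers, add the revenue, and take expectations. The used buyers cost at most $\eps V$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:credit}: Calibrating the Alarms}

We first show that the planning rounds provide an accurate plan and a usable scale. Let $Y_t$ be the largest value for $[m]$ in training round $t$.

\begin{claim}\label{cl:plan}
For each item $j$ and each training round $t$:
\begin{enumerate}
\item[(a)] with probability at least $1-\eps$, we have $|\pi_{ij}-\sum_{i'\le i}x_{i'j}|\le1$ for all $i$;
\item[(b)] $\Pr[\sigma>RV/\eps]\le\eps$;
\item[(c)] $\Pr[Y_t>\sigma]\le2\eps$.
\end{enumerate}
\end{claim}
\begin{proof}
Rounds from the same sample are dependent. We first show that every bounded function $f$ nevertheless satisfies
\begin{equation}\label{eq:var}
\Var\Big[\sum_{r\le R}f(u^r)\Big]\le2R\,\Var[f(u)].
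\end{equation}
Rounds from different samples are independent. Consider two rounds from the same sample, with member sets $\Gamma$ and $\Gamma'$, so that $G\ge2$. Given the labels, they are independent. Their covariance thus equals that of $F(\Gamma)$ and $F(\Gamma')$, where $F(\Gamma)=\E[f(u)\mid\Gamma]$.

Let $\chi_i(\Gamma)$ be the indicator of $i\in\Gamma$, normalized to have mean $0$ and variance $1$. Then $\E[\chi_i(\Gamma)\chi_i(\Gamma')]=-1/(G-1)$, and different buyers are independent. Expanding $F$ in the orthonormal basis $\{\prod_{i\in I}\chi_i\}_{I\subseteq[n]}$ shows that the covariance is
\[
\sum_{I\ne\emptyset}\widehat F(I)^2\Big(\frac{-1}{G-1}\Big)^{|I|}\le\frac{\Var[f(u)]}{G-1}.
\]
Each round shares its sample with at most $G-1$ others, which proves \eqref{eq:var}.

For (a), write $X_i=\sum_{i'\le i}x_{i'j}=\E[\pi_{ij}]$. The plan $\pi_{ij}$ averages $R$ quantities in $[0,c]$. By \eqref{eq:var} and Chebyshev's inequality, $\Pr[|\pi_{ij}-X_i|>1/2]\le2c^2/R$ for each $i$.

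Mark the indices $0$ and $n$. For each $l\in[2c]$, also mark the first index with $X_i\ge l/2$, if there is one, and its predecessor. At most $5c$ nonzero indices are marked. With probability at least $1-10c^3/R\ge1-\eps$, all marked indices have error at most $1/2$. Every $i$ lies between marked indices $i'\le i\le i''$ with $X_{i''}-X_{i'}\le1/2$. Both $X$ and $\pi$ are nondecreasing, so the error at $i$ is at most $1$.

For (b), let $Y=\max_iu_i([m])$ for a thinned profile $u$. The LP value is at least $Y$, so $\E[\sigma]\le R\,\E[Y]\le RV$. Markov's inequality gives the bound.

For (c), choose $y$ with $\Pr[Y>y]\le\eps\le\Pr[Y\ge y]=:\rho$. The number of planning rounds with $Y\ge y$ has mean $R\rho$ and, by \eqref{eq:var}, variance at most $2R\rho$. So $\Pr[\sigma<y]\le2/(R\rho)\le\eps$. Finally, $Y_t$ is distributed as $Y$, and $Y_t>\sigma$ implies that $Y_t>y$ or $\sigma<y$.
\end{proof}

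\begin{proof}[Proof of Lemma~\ref{lem:credit}]
Fix $j$, and write $W=W_j$ and $C_t=C_j^t$. Let $e_t$ indicate that $Y_t>\sigma$. Let $\mathcal G$ be the event that the plan of $j$ is accurate as in Claim~\ref{cl:plan}(a) and that $\sigma\le RV/\eps$. We show that on $\mathcal G$, whatever the buyers' valuations are,
\begin{equation}\label{eq:path}
\sum_tC_t\ge(1-10\eps)WT-W\sum_te_t .
\end{equation}
Credits are nonnegative, $\Pr[\mathcal G]\ge1-2\eps$, and $\E[e_t]\le2\eps$. So \eqref{eq:path} implies the lemma.

We start with two bounds on a single round. If $s_t=1$, then $h_t=p_t$ and there was an alarm. Lemma~\ref{lem:pace}(a) gives
\begin{equation}\label{eq:alarm}
C_t\ge p_t/2 .
\end{equation}
An alarm with $h_t=2\sigma$ involves a sale at a price of at least $\sigma$, and so forces $e_t=1$ by \eqref{eq:tie}. Hence there is no alarm if $s_t=e_t=0$. In that case, we scale the nonnegative summands of $C_t$ by $e^{-3\eps}$ and apply Lemma~\ref{lem:pace}(b):
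\begin{equation}\label{eq:quiet}
C_t\ge\Rev^t_j+e^{-3\eps}\Big(W-\sum_iP^t_{ij}x_{ij}\Big)\ge(1-3\eps)W-\frac{\eps h_t}{4}.
\end{equation}
Also, when $\sigma>0$, the choice of $T$ gives $\Delta(w)\le5\eps^2T$ for every $w$ with $|\ln(w/\sigma)|\le\ln(Rm/\eps)$.

\emph{Case 1: $W\ge\sigma$.} Since $h_t\le2\sigma$, the bound \eqref{eq:quiet} is at least $(1-4\eps)W$. We have $\sum_ts_t\le(\eps+5\eps^2)T$, by \eqref{eq:total} if $\sigma>0$ and trivially if $\sigma=0$. This proves \eqref{eq:path}.

\emph{Case 2: $W<\sigma$.} Apply Lemma~\ref{lem:bis} with $w=2W/\eps$. On $\mathcal G$ we have $2\eps/(Rm)\le w/\sigma\le2/\eps$, so $\Delta(w)\le5\eps^2T$.

If $s_t=1$, then \eqref{eq:alarm} gives $C_t\ge W\varphi_t/\eps$. If $s_t=e_t=0$, then $C_t\ge(1-3\eps)W(1-\varphi_t)$. Indeed, this is trivial for $\varphi_t=1$, and otherwise it follows from \eqref{eq:quiet} and $\eps h_t/4\le\eps p_t/4=W\varphi_t/2$. So in every round
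\[
C_t\ge\frac W\eps\,\varphi_ts_t+(1-3\eps)W(1-\varphi_t)(1-s_t)-We_t .
\]
Sum over $t$ and apply \eqref{eq:high} and \eqref{eq:low} with $q=\eps$:
\[
\sum_tC_t\ge W\sum_t\varphi_t+(1-4\eps)W\sum_t(1-\varphi_t)-\Big(\frac1\eps+1\Big)W\Delta(w)-W\sum_te_t .
\]
Since $(1/\eps+1)\Delta(w)\le6\eps T$, this proves \eqref{eq:path}.
\end{proof}

\section{Posted-Price Mechanisms in Random Order}

In this section we prove Theorem~\ref{thm:random}. We obtain the ratio $1-32d\eps$ for $\eps\le1/(64d)$, and then rescale $\eps$. The hypothesis on $B$ implies
\begin{equation}\label{eq:supply}
\eps^2B\ge\max\big\{8,\ \ln(1/\eps),\ 10\ln\big(2+\ln(mB/\eps)\big)\big\}.
\end{equation}
If $n\le B$, zero prices are optimal, so assume $n>B$. Choose $n_0\in\{\lceil\eps n\rceil,\lceil\eps n\rceil+1\}$ so that $n-n_0=2T$ is even. Then $n_0\le2\eps n$. Put $x=B/(2T)$ and $q=(1-8\eps)x\le1$.

\begin{algo}
\textbf{Random-Order Mechanism.}
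\begin{enumerate}
\item Allocate nothing to the first $n_0$ buyers. Let $\sigma$ be their largest value for $[m]$.
\item Divide the other buyers into two consecutive blocks of $T$ buyers. At the start of each block, give each item a fresh copy of $\Bis(q,\eps,\sigma)$.
\item Offer the $t$-th buyer of a block each remaining item at the price $\min\{p_t,\sigma\}$. The item sets $s_t=1$ if she takes it at a price below $\sigma$, and $s_t=0$ otherwise.
\end{enumerate}
If $\sigma=0$, use price $0$ and $s_t=0$ throughout.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The mechanism is universally truthful. Let $\mathcal G$ be the event that at most $\eps B$ buyers value $[m]$ above $\sigma$. If it fails, the $\lfloor\eps B\rfloor+1$ buyers with the largest values all avoid the first $n_0$ positions. So $\Pr[\mathcal G]\ge1-e^{-\eps^2B}\ge1-\eps$. Condition on a set of first $n_0$ buyers for which $\mathcal G$ holds, and let $N$ be the set of the other $2T$ buyers.

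\head{No Item Runs Out.} By \eqref{eq:total}, the number of copies of an item sold below $\sigma$ is at most
\[
2\big((1+4\eps)qT+4/\eps\big)\le(1-4\eps)B+8/\eps\le(1-3\eps)B .
\]
By \eqref{eq:tie}, at most $\eps B$ copies sell at price $\sigma$. So supply never binds. In particular, the prices in a block depend only on the earlier buyers of that block.

\head{Loss versus Revenue.} Fix an optimal allocation $(O_i)$ for all $n$ buyers. Put $a_{ij}=a_j(v_i,O_i)$ and $W_j=\sum_ia_{ij}$, so that $\sum_jW_j\le d\,\OPT$. By Lemma~\ref{lem:util}, a buyer $i$ who faces prices $P$ has utility at least $v_i(O_i)-\sum_j\min\{a_{ij},P_j\}$.

Fix a block. Let $\Loss_j$ be the sum of the terms $\min\{a_{ij},P_j\}$ over its buyers, and let $\Rev_j$ be the revenue from $j$ in the block. We claim that
\begin{equation}\label{eq:loss}
\E[\Loss_j-\Rev_j]\le14\eps W_j\qquad\text{whenever }W_j\ge\eps\OPT/m .
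\end{equation}
At most $B$ buyers have $j\in O_i$, so $\Loss_j\le B\sigma$. This proves \eqref{eq:loss} if $B\sigma\le\eps W_j$. Otherwise $\sigma>0$, and we apply Lemma~\ref{lem:bis} with $w=2W_j/B$. Since $\sigma\le\OPT$, we have $2\eps/(mB)\le w/\sigma\le2/\eps$. By \eqref{eq:supply}, it follows that $\Delta(w)\le\frac52\eps B$.

Condition on the first $t-1$ buyers of this block, but not on the other block. This fixes $p_t$. The next buyer is uniform among the other $2T-t+1>T$ buyers of $N$. Let $X_t$ be the fraction of them with $j\in O_i$. Her expected contribution to $\Loss_j$ is at most $W_j/T=wx$. If $p_t<w$, it is also at most $p_tX_t$. In either case it is at most
\[
wx\,\varphi_t+w\,(X_t-x)^+ .
\]
The count $(2T-t+1)X_t$ is hypergeometric. Hence $X_t$ has mean at most $x$ and variance at most $x/T$, and $\E[(X_t-x)^+]\le\sqrt{x/T}$. Summing over $t$ gives
\[
\E[\Loss_j]\le wx\,\E\Big[\sum_t\varphi_t\Big]+W_j\sqrt{2/B}.
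\]
On the other hand, \eqref{eq:high} gives
\[
\Rev_j\ge w\sum_t\varphi_ts_t\ge(1-8\eps)\,wx\sum_t\varphi_t-5\eps W_j .
\]
Since $wxT=W_j$ and $\sqrt{2/B}\le\eps$, these two bounds prove \eqref{eq:loss}.

\head{Summing Up.} An item with $W_j<\eps\OPT/m$ causes a loss of at most $W_j$ over both blocks. So, by \eqref{eq:loss}, the conditional expected welfare is at least
\[
\sum_{i\in N}v_i(O_i)-(28d+1)\eps\,\OPT .
\]
Each buyer lies in $N$ with probability at least $1-2\eps$, and $\mathcal G$ fails with probability at most $\eps$. The expected welfare is therefore at least $(1-4\eps-28d\eps)\OPT\ge(1-32d\eps)\OPT$.
\end{proof}

\section{Open Problems and Future Directions}

We showed that doubly logarithmic supply lets truthful item prices obtain nearly optimal welfare from XOS buyers, either from one sample in a known order or from no samples in random order. Our results do not decide the single-sample question of \cite{DKLRS24} for unit supply. Proposition~\ref{prop:lower} applies only to sellers who observe sales. It does not show that supply $\Omega(\log\log m)$ is needed when the sampled valuations are fully visible.

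It would be interesting to reach the supply bound of Theorem~\ref{thm:random} in the setting of Theorem~\ref{thm:sample}, and to make the dependence on $d$ logarithmic, as it is for packing problems without incentives \cite{KRTV14}. Subadditive buyers appear to need a new idea, since our analysis charges every loss to an individual item.

\end{document}
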